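\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\area}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Lookahead Threshold for Nested Complex Wishart Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
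I study the edge-normalized largest eigenvalue of the nested Wishart matrices cut from one infinite complex Gaussian array, when the choice between adding a row and adding a column depends on the array. At size $m+n=k$ the rule may inspect the current matrix enlarged by $k^\alpha$ rows and columns. The aspect ratio is required to stay away from zero and infinity. For $\alpha<2/3$, every rule obeys the law of fractional logarithm with the constants of a deterministic path, and the Tracy--Widom limit holds when the number of entries first reaches a large prescribed value. For $\alpha>2/3$ the law can be defeated: for each limiting aspect ratio, some rule keeps the normalized eigenvalue almost surely bounded. For $2/3\le\alpha<1$, I also determine the largest attainable constants in both tails. Below the threshold, the proof represents row steps and column steps by a single matrix random walk. Above it, the proof uses a joint tail bound for arbitrarily many, not necessarily nested, corners in sparse position.
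\end{abstract}

\maketitle

\section{Introduction and main results}

Along a prescribed sequence of nested matrices, the normalized largest eigenvalue makes unbounded excursions in both directions. The law of fractional logarithm gives their exact size. A rectangular matrix, however, can grow in two ways, so one array contains uncountably many nested sequences, and an almost-sure law for each of them need not hold for all of them at once. This paper shows that exceptional sequences exist, and determines the exponent of the distance that one must see ahead in order to follow one.

\subsection*{The model and the question}
Let $(X_{rs})_{r,s\ge1}$ be independent standard complex Gaussian variables, so that $\E|X_{rs}|^2=1$. For $v=(m,n)\in\N^2$, let $X_v$ be the $m\times n$ northwest corner and $\cF_v=\sigma(X_v)$. Put
\[
\Lambda_v=\norm{X_v}^2,\qquad \mu_v=(\sqrt m+\sqrt n)^2,\qquad
\sigma_v=\frac{(\sqrt m+\sqrt n)^{4/3}}{(mn)^{1/6}},\qquad
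\chi_v=\frac{\Lambda_v-\mu_v}{\sigma_v}.
\]
I write $|\cdot|$ for the $\ell^1$ norm on $\mathbb Z^2$ and $\area v=mn$ for the number of entries.

A \emph{path} is a sequence $\pi_k=(m_k,n_k)$, $k\ge2$, which starts at $(1,1)$ and adds one row or one column at each step. Thus $|\pi_k|=k$. It is \emph{balanced} if $\log(m_k/n_k)$ is bounded. It is \emph{admissible with ratio $\gamma$} if $m_k/n_k\to\gamma\in(0,\infty)$ and its runs of row steps have bounded length. Admissible paths are the row--column refinements of the sequences $(M_j,j)$ in \cite{Y1,Y2}. The two extreme constants of a path are
\[
\mathfrak a(\pi)=\limsup_{k\to\infty}\frac{\chi_{\pi_k}}{(\log k)^{2/3}},
\qquad
\mathfrak b(\pi)=\limsup_{k\to\infty}\frac{-\chi_{\pi_k}}{(\log k)^{1/3}}.
\]

Let $h$ be a nondecreasing function with values in the nonnegative integers. A random path has \emph{lookahead $h$} if, for all $k$ and $v_2,\dots,v_{k+1}$,
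\[
\{\pi_2=v_2,\dots,\pi_{k+1}=v_{k+1}\}\in\cF_{v_k+(h(k),h(k))}.
\]
Lookahead $k^\alpha$ means $h(k)=\lceil k^\alpha\rceil$. A path with $h=0$ is \emph{online}. It describes an observer who looks at the data collected so far and then decides whether to record another sample or another variable. The question is whether such a rule can change $\mathfrak a$ and $\mathfrak b$, and how the answer depends on $h$.

\subsection*{Probability scale and lookahead length}
For $\kappa>0$, put
\[
A_\kappa=(3\kappa/4)^{2/3},\qquad B_\kappa=(12\kappa)^{1/3}.
\]
At dimensions of order $N$, each of the events $\chi_v\ge A_\kappa(\log N)^{2/3}$ and $\chi_v\le-B_\kappa(\log N)^{1/3}$ has probability $N^{-\kappa+o(1)}$ \cite{BBBK1}. The correlation length is $N^{2/3}$ \cite{FN,Y1}. Heuristically, a fixed path makes $N^{1/3}$ independent trials while its size doubles, which gives the constants $A_{1/3}=4^{-2/3}$ and $B_{1/3}=4^{1/3}$. A rule with lookahead $N^\alpha\gg N^{2/3}$ can choose among $N^{\alpha-1/3}$ trials.

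This count does not say whether a rule can \emph{avoid} excursions. Even an online rule has two choices at every step. On the other hand, a rule that sees far ahead may meet a long barrier of large values which no monotone path can circumvent.

\subsection*{Relation to previous work and proof strategy}
Paquette and Zeitouni introduced the law of fractional logarithm for GUE minors \cite{PZ}. The lower constant was found in \cite{BBBK2}, Wigner minors were treated in \cite{BCEHK2}, and $\beta$-corners processes in \cite{BX}. Yang proved product-scale bounds for two tail events on a deterministic admissible Wishart path \cite{Y1}. Using them, Yang obtained $(\mathfrak a,\mathfrak b)=(A_{1/3},B_{1/3})$ almost surely for each such path, also for non-Gaussian entries \cite[Theorem~1.1]{Y2}. These are the closest results, and in all of them the sequence of sizes is fixed in advance. Adaptive selection among candidate rows, which is a different operation, is studied in \cite{MB}. Online paths are the optional increasing paths of two-parameter stopping theory \cite{MV}. The contrast between online and clairvoyant rules is familiar from Winkler's scheduling problem \cite{W}.

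Below the threshold, the determinantal formulas of \cite{Y1} are not available, because they require a deterministic path. I use instead the method of characteristics (see, for example, \cite{vSW}), with separate spectral parameters for rows and columns. It shows that near the edge both kinds of step drive the same matrix random walk, at speeds that agree when time is measured by $mn$. The Airy time $A/p+B/q$ of \cite{Y1}, up to its normalization, is the first-order form of this clock.

Above the threshold, pair estimates are insufficient. One must control many corners, in general not nested, with an exponentially small bound. I detect both tails by Chebyshev linear statistics and expand their joint moments over maps. The link between Chebyshev polynomials and maps without leaves comes from \cite{KMS,FS}, and it is applied to corners in \cite{S}. The estimate needed here is uniform in the number of corners. The sparse witnesses and islands in the final percolation argument follow ideas in \cite{G,DRS,Ra}.

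\subsection*{Main results}
For a path $\pi$, let $\pi[T]$ be its first point with at least $T$ entries.

\begin{thm}[Lookahead threshold]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0\le\alpha<2/3$, and let $\pi$ have lookahead $k^\alpha$. Almost surely on the event that $\pi$ is balanced,
\[
\mathfrak a(\pi)=4^{-2/3},\qquad \mathfrak b(\pi)=4^{1/3}.
\]
If $\pi$ is almost surely balanced, then $\chi_{\pi[T]}$ converges in distribution to the GUE Tracy--Widom law as $T\to\infty$.

\item[(ii)] For every $\gamma>0$ there are finite constants $L,C$ with the following property. If
\[
h(k)\ge k^{2/3}\exp\bigl(C(\log\log k)^2\bigr)
\]
for all large $k$, then some path $\pi$ with lookahead $h$ is almost surely admissible with ratio $\gamma$ and satisfies
\[
\limsup_{k\to\infty}|\chi_{\pi_k}|\le L\qquad\text{almost surely}.
\]
In particular, this applies to lookahead $k^\alpha$ for every $\alpha>2/3$.

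\item[(iii)] Let $2/3\le\alpha<1$. Every path with lookahead $k^\alpha$ satisfies
\[
\mathfrak a(\pi)\le A_{\alpha-1/3},\qquad \mathfrak b(\pi)\le B_{\alpha-1/3}
\]
almost surely on the event that it is balanced. For every $\gamma>0$, some such path is almost surely admissible with ratio $\gamma$ and attains both bounds.
\end{enumerate}
\end{thm}

The second theorem concerns all paths at once. Put $\mathcal C_\Gamma=\{(m,n):\Gamma^{-1}\le m/n\le\Gamma\}$.

\begin{thm}[Large values form small islands]\label{thm:islands}
For every $\Gamma>1$ there are finite $L,C$ such that the following holds almost surely. For all but finitely many $v$ in the set $\{u\in\mathcal C_\Gamma:|\chi_u|>L\}$, the nearest-neighbor component of $v$ in that set has diameter at most $|v|^{2/3}\exp(C(\log\log|v|)^2)$. Consequently every path in $\mathcal C_\Gamma$, however chosen, has $\liminf_k|\chi_{\pi_k}|\le L$.
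\end{thm}

Both theorems are proved for complex Gaussian entries only. At $\alpha=2/3$, I do not decide whether a rule can lower the two constants. Neither $L$ nor the factor $\exp(C(\log\log k)^2)$ is claimed to be optimal.

Section~\ref{sec:online} proves parts (i) and (iii) of Theorem~\ref{thm:main}. Section~\ref{sec:many}, which can be read independently apart from notation and Lemma~\ref{lem:follow}, proves part (ii) and Theorem~\ref{thm:islands}. Appendix~\ref{app:wick} contains the Wick calculations.

\section{Adaptive row--column growth}\label{sec:online}

\emph{Goal.} I compare an online path with a deterministic one at the level of polynomially rare events. \emph{Obstacle.} A row and a column act differently on the spectrum, and the rule may exploit any difference. \emph{Mechanism.} Both steps are reduced to one low-dimensional matrix random walk, to which Lindeberg replacement applies. \emph{Output.} The conditional tail probabilities are bounded below, whatever the rule, with an additive error close to $N^{-1/3}$.

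\subsection{Notation and one-matrix inputs}
Fix $\Gamma>1$ and let $\cW=\N^2\cap[N/\Gamma,\Gamma N]^2$. Constants may depend on $\Gamma$, which is enlarged when necessary. An event is \emph{overwhelming} if its complement has probability at most $N^{-D}$ for every $D$ and all large $N$. I write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le N^cy$ is overwhelming for every $c>0$. All bounds are uniform in $v=(m,n)\in\cW$ and in the rule.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $X_v$. By \cite[Theorem~2.10]{BEKYY}, there are deterministic $\bar\lambda_i$ with
\begin{equation}\label{eq:rig}
|\lambda_i-\bar\lambda_i|\prec N^{1/3}i^{-1/3},\qquad
\mu_v-\bar\lambda_i\asymp N^{1/3}i^{2/3}\qquad(i\le\tfrac12\min(m,n)).
\end{equation}
Fix $c>0$. By \cite[Theorem~2.5 and Remark~2.7]{BEKYY} and the square-root behavior of the Marchenko--Pastur transform, for $N^c\le\varkappa\le N^{1/3}$,
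\begin{equation}\label{eq:local}
\Tr(\mu_v+N^{1/3}\varkappa-X_vX_v^*)^{-1}=\frac{\sqrt m}{\sqrt m+\sqrt n}+O_\prec(N^{-1/3}\varkappa^{1/2}).
\end{equation}
Put $w_+(\kappa)=A_\kappa(\log N)^{2/3}$ and $w_-(\kappa)=B_\kappa(\log N)^{1/3}$. The tail estimates of \cite{BBBK1}, as recorded in \cite[Section~2]{Y1}, give for fixed $\kappa>0$ and bounded $s$
\begin{equation}\label{eq:tails}
\Prob\bigl(\pm\chi_v\ge w_\pm(\kappa)+s\bigr)=N^{-\kappa+o(1)}.
\end{equation}
Finally, $\chi_v$ converges to the GUE Tracy--Widom law \cite{J}, uniformly on $\cW$ by a subsequence argument.

\subsection{Loss of memory}
The first lemma does not require nesting. The overlap bound in its proof is a Wishart analogue of \cite[Theorem~2.2(b)]{BCEHK1}.

\begin{lem}\label{lem:forget}
Fix $0<\epsilon\le1/8$. Suppose that $u\in\cW$ has at least $N^{2/3+\epsilon}$ more rows, or at least $N^{2/3+\epsilon}$ more columns, than $v\in\cW$. On an extended probability space there is a variable $\chi'$, independent of $\cF_v$ and distributed as $\chi_u$, with $|\chi_u-\chi'|\prec N^{-\epsilon/3}$.
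\end{lem}

\begin{proof}
By transposition, consider rows. Write $u=(m,n)$, $a=\lceil N^{2/3+\epsilon}\rceil$, and $p=\min(m-a,n)$. In an eigenbasis of $X_{(m-a,n)}^*X_{(m-a,n)}$, the matrix $X_u^*X_u$ becomes
\[
W=\Sigma+Y^*Y,\qquad \Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n).
\]
Here $Y$ is an $a\times n$ standard Gaussian matrix independent of the first $m-a$ rows of the array. Define $\Lambda'$ and $\chi'$ by replacing $\Sigma$ with an independent copy $\Sigma'$. If $e$ is a top unit eigenvector of $W$, then
\begin{equation}\label{eq:variational}
\Lambda_u-\Lambda'\le\sum_i|\lambda_i-\lambda_i'|\,|e_i|^2.
\end{equation}

Fix $i$. Let $y_i$ be column $i$ of $Y$, let $Y'$ consist of the other columns, and let $W'$ be $W$ without row and column $i$. Let $P$ project onto the top $J=\lceil\log^2N\rceil$ eigenvectors of $W'$. The eigenvalue equation, interlacing, and \eqref{eq:rig} give
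\[
|e_i|\,\norm{PY'^*y_i}\le\Lambda_u-\lambda_{J+1}(W)\prec N^{1/3}.
\]
Since $\mu_u-\mu_{(m-a,n)}\ge a$, with overwhelming probability every unit vector $f$ in the range of $P$ satisfies
\[
\norm{Y'f}^2\ge\lambda_{J+1}(W)-\lambda_1\ge a/2.
\]
The vector $y_i$ is independent of $PY'^*$, and a sum of $J$ standard exponentials exceeds one with overwhelming probability. Hence $\norm{PY'^*y_i}^2\ge a/2$ is overwhelming, and $|e_i|^2\prec N^{-\epsilon}$. Splitting at $i=N^\epsilon$ and using \eqref{eq:rig}, the terms $i\le p/2$ of \eqref{eq:variational} contribute $O_\prec(N^{1/3-\epsilon/3})$.

For the other terms, $\sum_i(\lambda_1-\lambda_i)|e_i|^2\le\norm{Ye}^2\prec a$. Indeed, $Ye$ consists of $a$ coordinates of $\sqrt{\Lambda_u}$ times the top left singular vector, which is uniform on the sphere. Thus $\sum_{i>p/2}|e_i|^2\prec a/N$. Gaussian concentration of singular values gives $|\lambda_i-\lambda'_i|\prec N^{1/2}$. These terms therefore contribute $O_\prec(N^{1/6+\epsilon})$, which is no larger than the first contribution. Exchanging $\Sigma$ and $\Sigma'$ gives the opposite inequality.
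\end{proof}

\subsection{One matrix walk for both steps}
Fix $0<\epsilon\le10^{-4}$ and put
\[
R=N^\epsilon,\qquad K=\lceil R^{102}\rceil,\qquad \cT=\lceil2\Gamma N^{2/3}R\rceil.
\]
An \emph{online continuation} of $v$ is an online path $u_0=v,u_1,u_2,\dots$ started at $v$. Let $\mathcal A_l$ be generated by $u_l$ and $X_{u_l}$. The direction of step $l$ is $\mathcal A_l$-measurable, and the new row or column is conditionally standard Gaussian.

\begin{prop}[Common matrix walk]\label{prop:model}
For $v=(m,n)\in\cW$ there are the following objects, which do not depend on the continuation:
\begin{itemize}
\item deterministic $\beta_{\rm row},\beta_{\rm col}\asymp N^{-1/3}$ with $m\beta_{\rm row}^2=n\beta_{\rm col}^2$;
\item an $\cF_v$-measurable Hermitian $K\times K$ matrix $D$;
\item an $\cF_v$-measurable function $d$ on $[0,3\Gamma N\cT]$, with $d(0)=0$ and Lipschitz constant $O_\prec(KN^{-5/3})$.
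\end{itemize}
For every online continuation there are $\mathcal A_{j+1}$-measurable vectors $\hat g_j\in\C^K$, standard Gaussian given $\mathcal A_j$, such that for $0\le l\le\cT$,
\[
\chi_{u_l}=\lambda_{\max}\Bigl(D+\sum_{j<l}\beta_j(\hat g_j\hat g_j^*-I)\Bigr)+d(\area{u_l}-\area v)+O_\prec(R^{-1}).
\]
Here $\beta_j$ is $\beta_{\rm row}$ or $\beta_{\rm col}$ according to the direction of step $j$.
\end{prop}

\begin{proof}
Put
\[
z=\mu_v+N^{1/3}R^8,\qquad s=\sqrt{z/N},\qquad \psi=N^{-1/3}R^{-2},\qquad\psi'=N^{-1/3}R^{-17}.
\]
The small parameter is $\sqrt\cT\psi\le CR^{-3/2}$.

\step{Step 1. The characteristic.}
Start from $x_0=y_0=s$ and define
\[
H_l=\begin{pmatrix}Nx_lI&-\sqrt NX_{u_l}\\-\sqrt NX_{u_l}^*&Ny_lI\end{pmatrix},\qquad G_l=H_l^{-1},
\]
\[
\xi_l=x_l-\Tr P_{\rm c}G_l,\qquad \eta_l=y_l-\Tr P_{\rm r}G_l,
\]
where $P_{\rm r},P_{\rm c}$ project onto the current row and column coordinates. At a row step, increase $y$ by $1/(N\xi_l)$ and keep $x$. At a column step, increase $x$ by $1/(N\eta_l)$ and keep $y$. Matrices of different sizes are compared after extension by zeros.

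Let $\ell_i,r_i$ be the left and right singular vectors of $X_v$. The vector $e_i=(\ell_i,r_i)/\sqrt2$ is an eigenvector of $H_0$ with eigenvalue $\sqrt N(\sqrt z-\sqrt{\lambda_i})$. By \eqref{eq:rig}, this is at least $cN^{1/3}(R^8+i^{2/3})$ with overwhelming probability. All other eigenvalues are at least $cN$. Let $Q_0$ be the compression of $G_0$ to the span of $e_1,\dots,e_K$. On an overwhelming event in $\cF_v$, therefore,
\[
H_0>0,\qquad\norm{G_0}_\HS\le C_0\psi,\qquad\norm{G_0-Q_0}_\HS\le C_0\psi'.
\]
The row block of $G_0$ is $s(z-X_vX_v^*)^{-1}$. Hence \eqref{eq:local} and its transpose give
\begin{equation}\label{eq:pivots}
\xi_0=\sqrt{m/N}+O_\prec(N^{-1/3}R^4),\qquad\eta_0=\sqrt{n/N}+O_\prec(N^{-1/3}R^4).
\end{equation}
Work on the event that, in addition, both errors are at most $N^{-1/4}$.

If step $l$ adds a row $g^*$, regard $g$ as a vector on the column coordinates and put $P=P_{\rm c}$ and $c_l=\frac12\sqrt{N/m}$. If it adds a column $g$, put $P=P_{\rm r}$ and $c_l=\frac12\sqrt{N/n}$. In both cases $\hat g_l=(\sqrt2\,e_i^*g)_{i\le K}$ is conditionally standard Gaussian. The compression of $P$ to the span of the $e_i$ is $I/2$. We may thus define, on that span,
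\begin{equation}\label{eq:Q}
Q_{l+1}=Q_l+2c_lQ_l(gg^*-P)Q_l=Q_l+c_lQ_l(\hat g_l\hat g_l^*-I)Q_l.
\end{equation}
Let $\tau$ be the first $l$ at which one of the following conditions fails:
\begin{equation}\label{eq:boot}
\begin{gathered}
H_l>0,\qquad \norm{G_l-G_0}_\HS\le\psi,\\
|\xi_l-\xi_0|+|\eta_l-\eta_0|\le\psi,\qquad\norm{G_l-Q_l}_\HS\le2C_0\psi'.
\end{gathered}
\end{equation}

\step{Step 2. One step.}
Let $l<\tau$, consider a row step, and drop the index $l$. Column steps are symmetric. Put $\widetilde G=(H+P/\xi)^{-1}$ and $\zeta=x-g^*\widetilde Gg$. With the new row listed last, Schur's formula gives
\[
G_{l+1}=\begin{pmatrix}\widetilde G+\zeta^{-1}\widetilde Ggg^*\widetilde G&N^{-1/2}\zeta^{-1}\widetilde Gg\\ N^{-1/2}\zeta^{-1}g^*\widetilde G&N^{-1}\zeta^{-1}\end{pmatrix}.
\]
In trace norm,
\[
\widetilde G=G-\xi^{-1}GPG+\xi^{-2}GPGPG+O(\psi^4).
\]
Gaussian concentration gives $\norm{Gg}\prec\psi$ and
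\[
\zeta=\xi-\vartheta+O_\prec(\psi^2),\qquad \vartheta=g^*Gg-\Tr PG\prec\psi.
\]
In particular $\zeta>0$, and hence $H_{l+1}>0$, with overwhelming probability. Substitution gives
\[
G_{l+1}-G_l=\mathsf M+\mathsf M'+\mathsf E+\mathsf B,
\]
where $\mathsf B$ is the new row and column of $G_{l+1}$, the trace norm of $\mathsf E$ is $O_\prec(\psi^4)$, and
\begin{align*}
\mathsf M&=\xi^{-1}G(gg^*-P)G,\\
\mathsf M'&=\xi^{-2}G\bigl(PGP+\vartheta gg^*-PGgg^*-gg^*GP\bigr)G.
\end{align*}
Both $\mathsf M$ and $\mathsf M'$ have conditional mean zero, because the conditional means of $gg^*$ and $\vartheta gg^*$ are $P$ and $PGP$. Their trace norms are $O(\psi^2)$ and $O(\psi^3)$ in every conditional $L^p$. Also $\norm{\mathsf B}_\HS\prec\psi N^{-1/2}$. Finally,
\begin{align*}
\xi_{l+1}-\xi_l&=-\Tr P_{\rm c}(\mathsf M+\mathsf M'+\mathsf E),\\
\eta_{l+1}-\eta_l&=-\Tr P_{\rm r}(\mathsf M+\mathsf M'+\mathsf E)+\frac1{N\xi}-\frac1{N\zeta},
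\end{align*}
and the last two terms sum to $O_\prec(\psi/N)$.

\step{Step 3. Summation.}
By Burkholder's inequality in Hilbert space, at most $\cT$ martingale differences of size $O(\delta)$ in every conditional $L^p$ have partial sums $O_\prec(\sqrt\cT\delta)$. The matrices $\mathsf B$ from different steps have disjoint supports, so their sum has Hilbert--Schmidt norm $O_\prec(\psi\sqrt{\cT/N})$. Up to time $\min(\tau,\cT)$, it follows that
\[
\norm{G_l-G_0}_\HS+|\xi_l-\xi_0|+|\eta_l-\eta_0|\prec R^{-3/2}\psi.
\]
The difference $\mathsf M-(Q_{l+1}-Q_l)$ is centered and equals
\[
(\xi^{-1}-2c_l)G(gg^*-P)G+2c_l(G-Q)(gg^*-P)G+2c_lQ(gg^*-P)(G-Q).
\]
Its Hilbert--Schmidt norm has size $O(N^{-1/4}\psi^2+\psi\psi')=O(\psi\psi')$. The accumulated terms $\mathsf M'$, $\mathsf E$, and $\mathsf B$ are $O_\prec(\psi^2+\psi\sqrt{\cT/N})$. Therefore
\[
\norm{G_l-Q_l}_\HS\le C_0\psi'+O_\prec(R^{-3/2}\psi').
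\]
These bounds improve on \eqref{eq:boot}, so $\tau>\cT$ with overwhelming probability.

\step{Step 4. Inversion of the small recursion.}
Write $\mathsf A_j=\hat g_j\hat g_j^*-I$, so that $\norm{\mathsf A_j}_\HS\prec K$. Since $K\psi$ is polynomially small, \eqref{eq:Q} shows that $Q_j$ stays positive definite on the span of the $e_i$. It also gives
\[
Q_{j+1}^{-1}=Q_j^{-1}-c_j\mathsf A_j+c_j^2\mathsf A_jQ_j\mathsf A_j+O_\prec(K^3\psi^2).
\]
The conditional mean of $\mathsf A_jQ_j\mathsf A_j$ is $(\Tr Q_j)I$, and the centered parts sum to $O_\prec(K^2)$. Moreover, $\Tr Q_j$ has centered increments of size $O(\psi^2)$, so $\Tr Q_j-\Tr Q_0\prec\psi$.

Write $u_l=v+(a,b)$ and $S=\area{u_l}-\area v=an+bm+ab$. Then $\sum_{j<l}c_j^2=N(S-ab)/(4mn)$. Using $\cT\psi\le CN^{1/3}/R$ and $\Tr Q_0\le CK\psi$, we obtain in operator norm
\begin{equation}\label{eq:Qinv}
Q_l^{-1}=Q_0^{-1}-\sum_{j<l}c_j\mathsf A_j+\frac{NS\Tr Q_0}{4mn}\,I+O_\prec(N^{1/3}/R).
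\end{equation}

\step{Step 5. The largest eigenvalue.}
The matrices $X_vX_v^*$ and $X_v^*X_v$ have the same nonzero spectrum. This gives $Ns\xi_0-m=Ns\eta_0-n$; call the common value $\omega$. By \eqref{eq:pivots}, $\omega=\sqrt{mn}+O_\prec(N^{2/3}R^4)$. By \eqref{eq:boot},
\[
x_l=s\Bigl(1+\frac b{\omega+n}\Bigr)+O\Bigl(\frac{\cT\psi}N\Bigr),\qquad
y_l=s\Bigl(1+\frac a{\omega+m}\Bigr)+O\Bigl(\frac{\cT\psi}N\Bigr).
\]
Put $\Delta(S)=(\omega-\sqrt{mn+S})^2/\omega$, which is $O_\prec(N^{1/3}R^8)$. The identity
\[
\frac{(\omega+m+a)(\omega+n+b)}\omega=\mu_{u_l}+\Delta(S)
\]
and the estimate $z/(\mu_v+\Delta(0))=1+O_\prec(N^{-2/3}R^8)$ give
\begin{equation}\label{eq:xy}
Nx_ly_l-\mu_{u_l}=z-\mu_v+\Delta(S)-\Delta(0)+O_\prec(N^{1/3}/R).
\end{equation}

The least eigenvalue $\lambda=1/\norm{G_l}$ of $H_l$ satisfies $\lambda\le N\min(x_l,y_l)$ and
\[
\lambda(x_l+y_l-\lambda/N)=Nx_ly_l-\Lambda_{u_l}.
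\]
By \eqref{eq:xy} and rigidity, $\lambda\prec N^{1/3}R^8$. Consequently \eqref{eq:boot} gives
\[
\bigl|\lambda-\lambda_{\min}(Q_l^{-1})\bigr|\prec N^{2/3}R^{16}\psi'=N^{1/3}/R,
\]
and hence
\[
\Lambda_{u_l}=Nx_ly_l-2s\,\lambda_{\min}(Q_l^{-1})+O_\prec(N^{1/3}/R).
\]
Insert \eqref{eq:Qinv} and \eqref{eq:xy}, and use $\sigma_{u_l}/\sigma_v=1+O(\cT/N)$. This proves the proposition with $\beta_j=2sc_j/\sigma_v$ and
\[
D=\frac{(z-\mu_v)I-2sQ_0^{-1}}{\sigma_v},\qquad
d(S)=\frac1{\sigma_v}\Bigl(\Delta(S)-\Delta(0)-\frac{sNS\Tr Q_0}{2mn}\Bigr).
\]
Differentiation gives the Lipschitz bound for $d$.
\end{proof}

\begin{cor}\label{cor:cont}
For each $\alpha<2/3$ there is $c>0$ such that, with overwhelming probability, $|\chi_u-\chi_v|\le N^{-c}$ for all $u,v\in\cW$ with $|u-v|\le N^\alpha$.
\end{cor}

\begin{proof}
By passing through the coordinatewise minimum, assume $v\le u$. Apply Proposition~\ref{prop:model} to a deterministic continuation, at times $0$ and $|u-v|$. It gives
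\[
|\chi_u-\chi_v|\prec R^{-1}+KN^{\alpha/2-1/3}+KN^{\alpha-2/3}.
\]
Choose $\epsilon$ small and take a union bound.
\end{proof}

\begin{cor}[Conditional tails under any rule]\label{cor:lindeberg}
Let $v\in\cW$ and $\frac12N^{5/3}R\le S\le N^{5/3}R$. Let $u$ be the first point of an online continuation with $\area u\ge\area v+S$. Let $\bar u$ be the corresponding point when only rows are added. On an overwhelming event in $\cF_v$, for both signs and all real $w$,
\[
\Prob(\pm\chi_u\ge w\mid\cF_v)\ge\Prob(\pm\chi_{\bar u}\ge w+R^{-1/7})-N^{-1/3}K^{10}.
\]
\end{cor}

\begin{proof}
The point $u$ is reached within $\cT$ steps, and $\area u=\area v+S+O(N)$. Thus $d(S)$ may be used in Proposition~\ref{prop:model}. The relation $m\beta_{\rm row}^2=n\beta_{\rm col}^2$ gives a deterministic $V$ such that, for every continuation stopped at $u$,
\[
V-CN^{-1/3}R^2\le\sum_j\beta_j^2\le V.
\]

Condition on $\cF_v$. For a real $w'$, mollify the indicator of $\{M:\pm\lambda_{\max}(M)\ge w'\}$ at scale $1/(RK)$ in each of $K^2$ orthonormal real coordinates. The resulting function $\phi$ lies between the indicators with thresholds $w'\pm1/R$. Its derivatives of order $i\le3$ have norm at most $(CK^2R)^i$.

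Let $\mathsf G$ be the GUE matrix with the covariance of $\hat g\hat g^*-I$, and put $U(M,t)=\E\phi(M+\sqrt t\,\mathsf G)$. Evaluate $U$ at the current value of the matrix walk and at $t=V-\sum_{j<l}\beta_j^2$. Since $\beta_l$ is predictable and the first two moments match, Taylor's formula shows that one step changes the expectation by at most $CN^{-1}K^9R^3$. At the final step, removing the unused variance costs at most $CN^{-1/3}K^6R^4$. The expectation of $\phi$ at the endpoint is therefore
\[
U(D,V)+O(N^{-1/3}K^9R^4),
\]
whatever the continuation. Compare the given continuation with the one that adds only rows. By Markov's inequality, the errors in Proposition~\ref{prop:model} exceed $R^{-1/2}$ with conditional probability at most $N^{-1}$, on an overwhelming event in $\cF_v$. In the same way, Lemma~\ref{lem:forget} with exponent $\epsilon/2$ removes the conditioning for $\bar u$, at the cost of a shift $R^{-1/7}/2$.
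\end{proof}

\subsection{Extreme constants}
The paths constructed in this paper all follow a random graph. The path that \emph{follows} $F$ adds a row at $(m,n)$ if $m+1\le F(n)$, and a column otherwise.

\begin{lem}\label{lem:follow}
Let $e(n)=o(n)$ be deterministic and nondecreasing. Suppose that $|F(n)-\gamma n|\le e(n)$ for every outcome, and that $F(n)$ depends only on the first $\gamma n+e(n)$ rows and $n+e(n)$ columns. Suppose also that $F(n)=\gamma n$ for $n\le n_0$. If $h(k)\ge2e(k)+\gamma+1$ for $k>n_0$, then the path that follows $F$ has lookahead $h$.

On the event that $F(n)-F(n-1)$ is eventually nonnegative and bounded, this path is admissible with ratio $\gamma$. For large $n$ it visits $(\lfloor F(n)\rfloor,n)$, and its points in column $n$ satisfy $F(n-1)-1<m\le F(n)$.
\end{lem}

\begin{proof}
The path enters column $n$ with $m>F(n-1)-1\ge\gamma n-e(n)-\gamma-1$. Since $n\le k$, the entries that determine $F(n)$ are visible. The other assertions follow from the definition and $F(n)/n\to\gamma$.
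\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)} and \textup{(iii)}]
Apart from the Tracy--Widom limit, $N$ runs through the powers of two. A balanced path has its points of size comparable to $N$ in $\cW$ for some integer $\Gamma$. It suffices to work with each fixed $\Gamma$.

\step{Step 1. Upper bounds.}
Let $\pi$ have lookahead $k^\alpha$, with $\alpha<1$. For small $\epsilon$, put $\rho=\max(\alpha,2/3)+\epsilon<1$ and $\ell=\lceil N^\rho\rceil$. Each $k\in[N,2N]$ lies in $[j+8\ell,j+9\ell]$ for one of $O(N^{1-\rho})$ multiples $j$ of $\ell$.

For $v\in\cW$, the event $\{\pi_j=v\}$ belongs to $\cF_{v+(\ell,\ell)}$. On this event $\pi_k$ lies in $\{u\ge v:8\ell\le|u-v|\le9\ell\}$. This set has an $N^{2/3-\epsilon}$-net of cardinality $O(N^{2\rho-4/3+2\epsilon})$. Each point $u$ of the net has at least $3\ell$ more rows or columns than $v+(\ell,\ell)$. Lemma~\ref{lem:forget} and \eqref{eq:tails} give
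\[
\Prob\bigl(\pi_j=v,\ \pm\chi_u\ge w_\pm(\kappa)-1\bigr)\le\Prob(\pi_j=v)N^{-\kappa+o(1)}+N^{-10}.
\]
Sum over $u,v,j$ and use Corollary~\ref{cor:cont}. The probability that the path stays in $\cW$ for $N/2\le k\le2N$ and that $\pm\chi_{\pi_k}\ge w_\pm(\kappa)$ for some $k\in[N,2N]$ is at most
\[
N^{\rho-1/3+2\epsilon-\kappa+o(1)}+N^{-1}.
\]
If $\kappa>\max(\alpha,2/3)-1/3$, this is summable for small $\epsilon$. Borel--Cantelli proves the upper bounds in (i) and (iii).

\step{Step 2. Online paths.}
Fix $\kappa<1/3$ and choose $\epsilon\le10^{-4}$ with $\kappa<1/3-1021\epsilon$. Put $T_l=N^2+l\lfloor N^{5/3}R\rfloor$ for $0\le l\le N^{1/3}/R$. On the event $\{\pi[T_l]=v\}\in\cF_v$, with $v\in\cW$, apply Corollary~\ref{cor:lindeberg} with $S=T_{l+1}-\area v$. Its additive error is negligible compared with \eqref{eq:tails}. Outside an event of probability at most $N^{-10}$, the conditional probability of
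\[
\pm\chi_{\pi[T_{l+1}]}\ge w_\pm(\kappa),
\]
given the data at $\pi[T_l]$, is therefore at least $N^{-\kappa+o(1)}$.

By successive conditioning, the probability that all $\pi[T_l]$ lie in $\cW$ and all the trials fail is at most $\exp(-N^c)+N^{-2}$. Borel--Cantelli and $\kappa\uparrow1/3$ give the lower bounds in (i).

For the distributional limit, put $N=\sqrt T$ and apply Corollary~\ref{cor:lindeberg} at $\pi[T-N^{5/3}R]$. This point lies in $\cW$ with probability as close to one as desired if $\Gamma$ is large. The corollary bounds both $\Prob(\chi_{\pi[T]}\ge w)$ and $\Prob(\chi_{\pi[T]}\le w)$ from below, asymptotically, by their Tracy--Widom values. This proves convergence.

\step{Step 3. Lookahead below the threshold.}
Let $h(k)=\lceil k^\alpha\rceil$ with $\alpha<2/3$. Form a path $\tilde\pi$ through the points $\pi_k+(h(k),h(k))$ as follows. Reach the first point deterministically. Then copy each step of $\pi$, and insert one row and one column whenever $h$ increases. The path $\tilde\pi$ is online, and it is balanced when $\pi$ is.

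A point of size $k$ on either path is within $O(k^\alpha)$ of the other path. On a balanced path each step adds at least $ck$ entries, so $\pi[T]$ and $\tilde\pi[T]$ are also within $O(k^\alpha)$, where $k=|\pi[T]|$. Corollary~\ref{cor:cont} and Borel--Cantelli transfer the conclusions from $\tilde\pi$ to $\pi$. This completes (i).

\step{Step 4. Attainment.}
For $\alpha=2/3$, use a deterministic path and (i). Let $2/3<\alpha<1$, and fix a sign and $0<\kappa<\alpha-1/3$. Consider the strip
\[
\mathcal U_N=\{(m,n):\tfrac54N\le n\le\tfrac74N,\ |m-\gamma n|\le N^\alpha/\log^2N\}.
\]
For small $\epsilon$, its intersection with the grid of mesh $\lceil N^{2/3+\epsilon}\rceil$ has at least $N^{\kappa+\epsilon}$ points. For each such point, put $p_u(w)=\Prob(\pm\chi_u\ge w)$, and let $\delta=N^{-\epsilon/4}$.

By \eqref{eq:tails}, $p_u$ decreases by a factor at most $N$ on $[w_\pm(\kappa),w_\pm(\kappa)+1]$. Hence this interval contains a point $w_u$ with
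\[
p_u(w_u-\delta)\le(1+C\delta\log N)p_u(w_u).
\]
Let $E_u=\{\pm\chi_u\ge w_u\}$. For distinct grid points, Lemma~\ref{lem:forget} gives
\[
\Prob(E_u\cap E_{u'})\le(1+C\delta\log N)\Prob(E_u)\Prob(E_{u'})+N^{-10}.
\]
By Chebyshev's inequality, some $E_u$ occurs with probability at least $1-N^{-c}$. Almost surely, therefore, $\mathcal U_N$ contains a point with $\pm\chi\ge w_\pm(\kappa)$ for all large $N$.

Assign to each sign and each rational $\kappa\in(0,\alpha-1/3)$ infinitely many dyadic scales, all larger than a suitable constant. At scale $N$, let $(m_*,n_*)$ be the first point of $\mathcal U_N$ with the assigned property, ordering by columns and then by rows. For $N\le n<2N$, put
\[
F(n)=\gamma n+(m_*-\gamma n_*)\bigl(1-|n-n_*|N^{-\alpha}\log N\bigr)_+.
\]
Put $F(n)=\gamma n$ if there is no such point or no assignment. Lemma~\ref{lem:follow} applies with $e(n)=O(n^\alpha/\log n)$. The path that follows $F$ has lookahead $k^\alpha$, is admissible, and visits all but finitely many of the selected points. It attains both bounds.
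\end{proof}

\section{Many-point bounds and exceptional paths}\label{sec:many}

\emph{Goal.} I show that large values of $|\chi|$ cannot block a monotone path. \emph{Obstacle.} A barrier involves an unbounded number of corners, and need not be monotone. \emph{Mechanism.} Two polynomial statistics detect the two tails, and their joint moments have a convergent expansion on sparse sets. \emph{Output.} The probability that every cell in a sparse set is bad decays exponentially in the number of cells, which suffices for a multiscale construction.

\subsection{Chebyshev statistics}
For $v=(m,n)$ and $i\le\min(m,n)$, put $y_i=(\lambda_i-m-n)/(2\sqrt{mn})$. Let $\nu_v$ be the Marchenko--Pastur measure of mass $\min(m,n)$ in this coordinate. With $y=\cos\theta$ and $0\le\theta\le\pi$, it is
\begin{equation}\label{eq:MP}
\frac{2mn}\pi\,\frac{\sin^2\theta}{m+n+2\sqrt{mn}\cos\theta}\dd\theta.
\end{equation}
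For a polynomial $F$, let $Z_F(v)=\sum_iF(y_i)-\int F\dd\nu_v$.

A \emph{word} $\mathbf w$ of order $j$ is a choice of row indices $i_1,\dots,i_j$ and column indices $c_1,\dots,c_j$. Its $2j$ letters, in cyclic order, are
\[
X_{i_1c_1},\ \overline X_{i_2c_1},\ X_{i_2c_2},\ \dots,\ X_{i_jc_j},\ \overline X_{i_1c_j}.
\]
Write $\mathbf w\subset v$ if all these entries lie in $X_v$. For a set $\mathcal M$ of disjoint pairs of cyclically adjacent positions, form the product of the letters with each pair in $\mathcal M$ replaced by its expectation. Let $[\mathbf w]$ be the sum of these products with signs $(-1)^{|\mathcal M|}$. When $j=1$ there is only one adjacent pair.

The following identity is of the type found in \cite{KMS,FS}. Here $T_j$ is the Chebyshev polynomial of the first kind.

\begin{lem}\label{lem:cheb}
For $j\ge1$, one has $Z_{2T_j}(v)=\area v^{-j/2}\sum[\mathbf w]$, where the sum is over the words $\mathbf w\subset v$ of order $j$.
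\end{lem}

\begin{proof}
See Appendix~\ref{app:cheb}.
\end{proof}

Fix a small $t>0$ and put $q=\lfloor tN^{1/3}\rfloor$. An \emph{observable based at $v$} is a sum $\sum f(\mathbf w)[\mathbf w]$ over words $\mathbf w\subset v$ of orders $j\le q$, with deterministic coefficients
\[
|f(\mathbf w)|\le q^{-1}\area v^{-j/2}.
\]
Its \emph{width} is $1$. If $f$ vanishes on all words $\mathbf w\subset u$ for some $u\le v$, $u\ne v$, one may instead assign it the width $q|v-u|/N$.

\begin{lem}[Joint moments]\label{lem:moments}
For every $\Gamma,\Theta$ there are $t_0>0$ and $C$ such that the following holds for $t\le t_0$, $q\ge1$, and every $r$. Let $Y_1,\dots,Y_r$ be observables based at $v_1,\dots,v_r\in\cW$, with widths $\delta_1,\dots,\delta_r$. If
\[
\max_a\sum_b\bigl(1+q|v_a-v_b|/N\bigr)^{-1/3}\le\Theta,
\]
then $|\E\prod_aY_a|\le C^r\prod_a\delta_a^{1/36}$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:moments}.
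\end{proof}

\subsection{Simultaneous bad cells}
The \emph{cell} $x\in\mathbb Z_{\ge0}^2$ is the set of $(m,n)$ with $(\lfloor tm^{1/3}\rfloor,\lfloor tn^{1/3}\rfloor)=x$. It is \emph{bad} if it contains a point with $|\chi|>L$.

\begin{prop}\label{prop:bad}
For every $\Gamma>1$ and $\varepsilon>0$ there are $t\in(0,1)$ and $L,N_0<\infty$ with the following property. If $N\ge N_0$ and $\mathcal S$ is a set of cells contained in $\cW$ with
\begin{equation}\label{eq:sparse}
\max_{x\in\mathcal S}\sum_{x'\in\mathcal S}(1+|x-x'|)^{-1/3}\le3,
\end{equation}
then all cells of $\mathcal S$ are bad with probability at most $\varepsilon^{\#\mathcal S}$.
\end{prop}

\begin{proof}
Constants in this proof do not depend on $t$, provided $N\ge N_0(t)$.

\step{Step 1. Detection of both tails.}
Put $\ell=\lfloor q/4\rfloor$ and
\[
\Phi(y)=\sum_{|i|<\ell}\frac{\ell-|i|}{\ell^2}T_{|i|}(y),\qquad\text{so that}\qquad
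\Phi(\cos\theta)=\Bigl(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\Bigr)^2.
\]
For a constant $C_1\ge1$, define
\[
F_+=\Phi^4,\qquad F_-(y)=\bigl(1-\ell^2(1-y)/C_1\bigr)F_+(y).
\]
Both polynomials have degree at most $q$. Since $\Phi(\cos\theta)\le C(1+\ell\theta)^{-2}$, their Chebyshev coefficients are at most $C/q$ in modulus.

The density \eqref{eq:MP} is at most $CN\theta^2$, and it is at least $cN\theta^2$ for $\theta\le1$. Thus
\[
\int F_+\dd\nu_v\asymp t^{-3},\qquad\int\ell^2(1-y)F_+\dd\nu_v\le Ct^{-3}.
\]
Choose $C_1$ so that $\int F_-\dd\nu_v\ge ct^{-3}$. If $\ell^2(y_1-1)\le-C_1$, then $F_-(y_i)\le0$ for all $i$, and so $Z_{F_-}(v)\le-ct^{-3}$.

If $y_1\ge1$, the inequality $T_i(y)\ge1+i^2(y-1)$ gives $F_+(y_1)\ge c\ell^2(y_1-1)$. Also $F_+\ge0$ on the real line. Finally, $\ell^2(y_1-1)$ is a positive multiple of $\chi_v$, with factor comparable to $t^2$. For $L=Ct^{-5}$ with $C$ large, we conclude that
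\begin{equation}\label{eq:detect}
|\chi_v|>L\quad\Longrightarrow\quad\max_\pm|Z_{F_\pm}(v)|\ge ct^{-3}.
\end{equation}

\step{Step 2. Chaining in all cells at once.}
Each cell is a lattice rectangle with sides comparable to $N/q$. Choose $I$ such that $2^I\asymp N/q$ exceeds the sides. For $v$ in a cell, round its displacement from the lowest corner down to multiples of $2^{I-i}$, and call the result $v^{(i)}$. Thus $v^{(0)}\le\dots\le v^{(I)}=v$.

The \emph{links} of generation $0$ are $Z_{F_\pm}(v^{(0)})$. Those of generation $i\ge1$ are $Z_{F_\pm}(v^{(i)})-Z_{F_\pm}(v^{(i-1)})$. A cell has at most $2\cdot4^i$ links of generation $i$. By \eqref{eq:detect}, a bad cell has, for some $i$, a link of generation $i$ and modulus at least $ct^{-3}/(2(i+1)^2)$.

By Lemma~\ref{lem:cheb}, a link of generation $0$ is a bounded multiple of an observable. For a nonzero link between $u\le v$, put $\delta=q|v-u|/N\le C2^{-i}$ and separate the words contained in $u$. Since
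\[
0\le\area u^{-j/2}-\area v^{-j/2}\le C\delta\area u^{-j/2}\qquad(j\le q),
\]
the link equals $CY+C\delta Y'$. Here $Y$ is based at $v$ and has width $\delta$, while $Y'$ is based at $u$.

Choose one link $\mathsf L_x$, of generation $i_x$, in each cell, and expand $\prod_x\mathsf L_x^{108}$. Points $v,v'$ of cells $x,x'$ satisfy $1+q|v-v'|/N\ge c(1+|x-x'|)$. Thus \eqref{eq:sparse} gives the hypothesis of Lemma~\ref{lem:moments} with $\Theta=\Theta(\Gamma)$, and
\[
\E\prod_{x\in\mathcal S}\mathsf L_x^{108}\le\prod_{x\in\mathcal S}C8^{-i_x}.
\]
Markov's inequality and a union bound over the links bound the required probability by
\[
\Bigl(C\sum_{i\ge0}4^i8^{-i}\bigl(t^3(i+1)^2\bigr)^{108}\Bigr)^{\#\mathcal S}\le(Ct^{324})^{\#\mathcal S}.
\]
Take $t$ small.
\end{proof}

\subsection{Islands and detours}
Fix $\Gamma$, a constant $\varrho\ge100$, and the scales $r_i=\varrho^{\,i^2}$. Let $\cB_0$ be the set of bad cells with $(2\Gamma)^{-1}\le x_1/x_2\le2\Gamma$, and put
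\[
\cB_{i+1}=\{x\in\cB_i:\ 10r_i\le|x-x'|\le r_{i+1}\text{ for some }x'\in\cB_i\}.
\]
For large $s$, let $I(s)=\lceil\log_2(5\log s)\rceil$. Then $r_{I(s)+1}\le\exp(C(\log\log s)^2)$.

\begin{lem}\label{lem:levels}
There are $t,L$, depending on $\Gamma$ and $\varrho$, such that almost surely, for all large $s$, the set $\cB_{I(s)}$ has no cell with $s/2\le x_2\le2s$.
\end{lem}

\begin{proof}
Unfolding the definition, a cell $x\in\cB_i$ has a witness consisting of $2^i$ cells of $\cB_0$ within distance $2r_i$. When two witnesses of level $j$ are joined, they are at least $6r_j$ apart. The sum in \eqref{eq:sparse} is therefore at most $1+\sum_{j\ge0}2^jr_j^{-1/3}\le3$.

The number $W_i$ of possible witnesses for a given $x$ satisfies $W_{i+1}\le9r_{i+1}^2W_i^2$. Hence $W_i\le C_\varrho^{2^i}$. If $|x|$ is large and $4r_i\le|x|$, the witness lies in a window with $N=(|x|/t)^3$, whose constant depends only on $\Gamma$. Proposition~\ref{prop:bad} with $\varepsilon=1/(eC_\varrho)$ gives $\Prob(x\in\cB_i)\le\exp(-2^i)$.

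For an integer $s$, the probability that $\cB_{I(s)}$ has a cell with $s/4\le x_2\le4s$ is thus $O(s^{-3})$. Apply Borel--Cantelli. Real $s$ are covered because the sets $\cB_i$ decrease.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:islands}]
Let $d_0=0$ and $d_{i+1}=3d_i+10r_i$, so that $d_i\le r_i$. We claim that if a nearest-neighbor walk in $\cB_0$ starts at $x$ and reaches distance $d_i$, then $\cB_i$ has a cell within distance $d_i$ of $x$.

This is clear for $i=0$. If the walk reaches distance $d_{i+1}$, apply the claim at $x$ and at a point of the walk at distance $2d_i+10r_i$ from $x$. This produces two cells of $\cB_i$ whose distance lies between $10r_i$ and $14r_i\le r_{i+1}$. The first of them belongs to $\cB_{i+1}$, proving the claim.

Far from the origin, a connected subset of $\{u\in\mathcal C_\Gamma:|\chi_u|>L\}$ gives a connected subset of $\cB_0$. By the claim and Lemma~\ref{lem:levels}, the latter stays within distance $r_{I(x_2)}$ of any one of its cells $x$. Cells near $v$ have sides $O(|v|^{2/3})$, which proves the diameter bound. All components are therefore finite, and every infinite path leaves each of them.
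\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Put $\Gamma=2\max(\gamma,\gamma^{-1})$, $g=\gamma^{1/3}$, $b=2+2g$, and $\rho_i=r_{i+1}/(8b)$. Choose $\varrho\ge100b$ so large that
\begin{equation}\label{eq:slope}
\sum_{i\ge0}12br_i/\rho_i\le g/2.
\end{equation}
Take $t,L$ from Lemma~\ref{lem:levels}. For a function $f$ and a cell $x$, let $\operatorname{gap}(x,f)=|x_1-f(x_2)|$.

\step{Step 1. Detours from large scales to small ones.}
Fix $I$ and start with $f_I(s)=gs$. For $i=I-1,\dots,0$, put
\[
\mathcal O_i=\{x\in\cB_i:\operatorname{gap}(x,f_{i+1})<br_i\},
\]
\[
f_i(s)=f_{i+1}(s)+12br_i\,\varphi\Bigl(\rho_i^{-1}\inf_{x\in\mathcal O_i}|s-x_2|\Bigr).
\]
Here $\varphi$ is one on $[0,1]$, zero on $[2,\infty]$, and linear in between. Denote the final function $f_0$ by $f^{(I)}$.

For every outcome, \eqref{eq:slope} shows that all the $f_i$ have slopes in $[g/2,3g/2]$. Moreover $|f^{(I)}(s)-gs|\le Cr_I$, and $f^{(I)}(s)$ is determined by the cells within distance $Cr_I$ of $(gs,s)$.

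\step{Step 2. Avoidance.}
Let $s$ be large, let $I=I(s)$, and assume the conclusion of Lemma~\ref{lem:levels}. We show by downward induction that
\begin{equation}\label{eq:avoid}
\operatorname{gap}(x,f_i)\ge br_i\quad\text{for all }x\in\cB_i\text{ with }|x_2-s|\le\frac s2-2\sum_{j=i}^{I-1}\rho_j.
\end{equation}
For $i=I$ there are no such cells. Suppose that \eqref{eq:avoid} holds at level $i+1$ and fails at level $i$ for a cell $x'$.

If $f_i(x_2')=f_{i+1}(x'_2)$, then $x'\in\mathcal O_i$, which would force $f_i(x'_2)-f_{i+1}(x'_2)=12br_i$. Hence the two values differ, and some $x\in\mathcal O_i$ has $|x_2-x_2'|\le2\rho_i$. Since $\operatorname{gap}(x',f_{i+1})<13br_i$,
\[
|x-x'|\le2\rho_i(1+2g)+14br_i\le r_{i+1}.
\]
The induction hypothesis shows that $x\notin\cB_{i+1}$. Therefore $|x-x'|<10r_i\le\rho_i$. It follows that $\operatorname{gap}(x',f_{i+1})\le11br_i$ and $f_i(x'_2)=f_{i+1}(x'_2)+12br_i$. Thus $\operatorname{gap}(x',f_i)\ge br_i$, a contradiction.

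\step{Step 3. The rule.}
Put $f(s)=f^{(I(s))}(s)$. Under the conclusion of Lemma~\ref{lem:levels}, the extra detour in the construction of $f^{(I(s)+1)}$ vanishes within distance $s/2-2\rho_{I(s)}$ of $s$. Each later stage has range $2\rho_i$, so $f^{(I(s)+1)}=f^{(I(s))}$ on $[3s/4,5s/4]$.

Almost surely, then, $f$ agrees near every large $s$ with a single function $f^{(I)}$. It eventually has slopes in $[g/2,3g/2]$. By \eqref{eq:avoid}, $\operatorname{gap}(x,f)\ge b$ for all but finitely many $x\in\cB_0$.

Set $F(n)=(f(tn^{1/3})/t)^3$ for $n>n_0$, and $F(n)=\gamma n$ otherwise. By Step~1, Lemma~\ref{lem:follow} applies with
\[
e(n)=n^{2/3}\exp\bigl(C(\log\log n)^2\bigr)\qquad(n>n_0).
\]
After increasing the constant in the theorem and taking $n_0$ large, the path that follows $F$ has lookahead $h$. It is almost surely admissible with ratio $\gamma$.

Its points satisfy $tm^{1/3}=f(tn^{1/3})+o(1)$. Their cells therefore have $\operatorname{gap}(x,f)\le1+3g/2+o(1)<b$ and $x_1/x_2\to g$. Only finitely many of these cells are bad, so $|\chi_{\pi_k}|\le L$ for all large $k$.
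\end{proof}

\appendix

\section{Wick expansions}\label{app:wick}

\subsection{The Chebyshev identity}\label{app:cheb}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
By symmetry assume $m\le n$. Put $W=X_vX_v^*$ and $r=\sqrt{m/n}$. Expanding \eqref{eq:MP} by means of
\[
\frac{\sin\theta}{1+r^2+2r\cos\theta}=\sum_{l\ge1}(-r)^{l-1}\sin l\theta,
\]
with a limit when $r=1$, gives
\[
\int2T_1\dd\nu_v=-mr,\qquad\int2T_j\dd\nu_v=-(n-m)(-r)^j\quad(j\ge2).
\]
For $j=1$, both sides of the lemma equal $(\Tr W-mn)/\sqrt{mn}$.

Let $j\ge2$. Contracting an adjacent pair and summing its middle index gives a factor $n$ or $m$, according to the type of that index. The signed matching polynomial of a $2j$-cycle with these alternating weights is
\[
P_j(\lambda)=\Tr\left[\begin{pmatrix}\sqrt\lambda&-m\\1&0\end{pmatrix}\begin{pmatrix}\sqrt\lambda&-n\\1&0\end{pmatrix}\right]^j
=2(mn)^{j/2}T_j\Bigl(\frac{\lambda-m-n}{2\sqrt{mn}}\Bigr).
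\]
The second equality holds because the product of the two matrices has trace $\lambda-m-n$ and determinant $mn$.

Thus $\sum[\mathbf w]$ agrees term by term with $\Tr P_j(W)$, except for one perfect matching. When all pairs surrounding row indices are contracted, the remaining free index is a column index. That term is $(-m)^jn$ rather than $(-m)^jm$. Hence
\[
\sum[\mathbf w]=\Tr P_j(W)+(n-m)(-m)^j.
\]
Divide by $(mn)^{j/2}$.
\end{proof}

\subsection{The joint moment bound}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By Wick's formula and inclusion--exclusion, $\E\prod_a[\mathbf w_a]$ counts the pairings that match each letter with its complex conjugate and contain no cyclically adjacent pair. It is nonnegative, so we may replace all coefficients by their upper bounds.

Regard a word of order $j_a$ as a polygon, or \emph{face}, with $2j_a$ sides. Its corners carry alternately row and column indices. A pairing glues the sides with reversed orientation and groups the corners into vertices. The absence of adjacent pairs means that every vertex has degree at least two.

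\step{Step 1. The weight of a gluing.}
Write $v_a=(m_a,n_a)$. Summing the index at a row vertex whose corners lie in faces $a_1,\dots,a_d$, and distributing the normalizations among the corners, gives the weight
\[
\frac{\min_im_{a_i}}{(m_{a_1}\cdots m_{a_d})^{1/2}}.
\]
Column vertices are analogous. Each face has a further factor $q^{-1}$.

Put $d_{ab}=|v_a-v_b|/(2\Gamma N)\le1$. Every vertex weight is at most one. A row vertex and a column vertex of degree two between faces $a,b$ have joint weight at most $e^{-d_{ab}}$.

Call a corner \emph{marked} if its vertex has degree at least three, and \emph{heavy} if the degree is at least four. A vertex of degree $d$ has weight at most $(\Gamma/N)^{d/2-1}$. This gives $(\Gamma/N)^{1/6}$ per marked corner. For each heavy corner it gives the additional factor
\begin{equation}\label{eq:heavy}
(\Gamma/N)^{1/12}\le N^{-1/36}(2q)^{-1/6},
\end{equation}
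where the inequality holds for small $t$.

It remains to include the vanishing conditions. Give the vertices independent uniform indices in their allowed ranges. The condition at face $a$ then holds with probability at most $\Gamma\delta_a$, by a union bound over its corners. Among faces without a heavy corner, each index affects at most three conditions. Finner's inequality \cite{F} bounds the probability that all these conditions hold by the product of the cube roots of their probabilities. A face with a heavy corner receives $N^{-1/36}\le\delta_a^{1/36}$ from \eqref{eq:heavy}. We may therefore extract the factor $\prod_a(\Gamma\delta_a)^{1/36}$, and retain $(2q)^{-1/6}$ for each heavy corner.

\step{Step 2. Faces without marked corners.}
Such a face is glued along its entire boundary to one face of the same order. That face is different from it, since a self-gluing of this kind contains an adjacent pair. Two faces $a,b$ of order $j$ can be glued in $j$ ways, so their total weight is at most
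\[
q^{-2}\sum_{j\le q}je^{-jd_{ab}}\le\frac C{1+qd_{ab}}\le C\phi_{ab},\qquad\phi_{ab}=(1+qd_{ab})^{-1/3}.
\]
By hypothesis $\sum_b\phi_{ab}\le C$. Summing over the set of these faces and over their pairings costs at most $C^r$.

\step{Step 3. Arc lengths.}
Each remaining face $a$ has $D_a$ marked corners, with $1\le D_a\le2q$. They cut its boundary into $D_a$ arcs, which are glued in pairs of equal length. Put $D=\sum_aD_a$. The orders and the gluing are determined by the matching of the arcs, their lengths, and the position of one marked corner in each face. The position has at most $2q$ values, which cancels the factor $q^{-1}$ up to a factor two.

A pair of arcs of length $\ell$ between faces $a,b$ has weight at most $e^{1-\ell d_{ab}/2}$. The arc lengths in face $a$ sum to at most $2q$. We may thus insert a factor $e^{D_a}$ for the face and a factor $e^{-\ell D_a/(2q)}$ for each of its arcs. Summing over $\ell\ge1$ now gives, for each pair,
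\begin{equation}\label{eq:edge}
\frac{2eq}{qd_{ab}+D_a+D_b}\le\frac{2eq\,\phi_{ab}}{\max(D_a,D_b)^{2/3}}.
\end{equation}

\step{Step 4. Arc matchings.}
Let $\mathsf s(e)$ and $\mathsf t(e)$ be the initial and terminal corners of an arc $e$. A matched pair $\{e,e'\}$ creates two arrows, $\mathsf s(e)\to\mathsf t(e')$ and $\mathsf s(e')\to\mathsf t(e)$. The vertices of degree at least three are the cycles of arrows.

List the arcs so that faces with larger $D_a$ come first, and repeatedly match the first unmatched arc $e$. Suppose that $e$ lies in face $a$ and its partner $e'$ in face $b$. Then $D_b\le D_a$. Call $e'$ \emph{special} if one of the two new arrows closes a cycle with the old arrows alone. There are at most two special choices, since the old arrows form a unique maximal chain ending at $\mathsf s(e)$ and a unique one starting at $\mathsf t(e)$.

Give the pair the cost $\kappa=1$ if $e'$ is special, and $\kappa=D_b$ otherwise. At each stage, the sum of $\phi_{ab}/\kappa$ over the choices of $e'$ is at most $2+\sum_b\phi_{ab}\le C$. Consequently,
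\begin{equation}\label{eq:kraft}
\sum_{\text{matchings}}\ \prod_{\text{pairs}}\frac{\phi_{ab}}\kappa\le C^{D/2}.
\end{equation}

Every cycle of length three contains an arrow from a pair of cost one. To see this, consider the stage that completes the cycle. If the cycle contains just one new arrow, the choice is special. If it contains both, it has the form
\[
\mathsf s(e)\to\mathsf t(e')\rightsquigarrow\mathsf s(e')\to\mathsf t(e)\rightsquigarrow\mathsf s(e),
\]
and one of the two connecting chains is empty. Then one of the two faces has a single marked corner, so $D_b=1$.

Compared with \eqref{eq:kraft}, the bound \eqref{eq:edge} contains $2eq$ and the factor $\kappa\max(D_a,D_b)^{-2/3}$ for each pair. Split the latter equally between the two arrows. Consider a cycle of length three whose corners lie in faces with $D_a\le D_b\le D_c$. Its three costs are at most $D_a,D_a,D_b$, and one of them equals one. Its total factor is therefore at most
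\[
\Bigl(\frac{D_aD_b}{(D_bD_c^2)^{2/3}}\Bigr)^{1/2}\le1.
\]
An arrow in a longer cycle has factor at most $(2q)^{1/6}$. This is canceled by the factor retained in Step~1 for its initial corner, which is heavy.

\step{Step 5. Summation.}
For fixed numbers $D_a$, the faces with marked corners contribute at most
\[
\Bigl(\prod_a2e^{D_a}\Bigr)(\Gamma/N)^{D/6}(2eq)^{D/2}C^{D/2}\le\prod_a2\bigl(C\sqrt t\bigr)^{D_a}.
\]
For small $t$, the sum over each $D_a\ge1$ is at most one. Together with Steps~1 and~2, this proves the lemma.
\end{proof}

\end{document}
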